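\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{A short proof of the Bernstein type inequalities of Fan and Wang
for self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Wang \cite{FW19} bounded the tails of a martingale divided by its
quadratic variation, assuming that the differences satisfy $\xi_i\geq -1$.
We prove their theorem in full by differentiating
$\log\prod_i(1+t\xi_i)$ once in $t$. The argument needs no preliminary lemma,
no exponential supermartingale and no optimization. The two rates in the
theorem appear as the area under a concave curve and the area of an inscribed
triangle. We also show that the larger rate cannot be improved.
\end{abstract}

\begin{keyword} martingales; self-normalized processes; exponential
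inequalities; quadratic variation
\MSC Primary 60G42; 60E15; 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $S_n=\xi_1+\cdots+\xi_n$, where the $\xi_i$ are independent, centered and
at most $1$, and suppose that $S_n$ has variance $v^2$. The classical Bernstein
type bound (see Bennett \cite{B62}) reads: for all $x>0$,
\[
\mathbb{P}\big(S_n\geq xv^2\big)\leq\exp\bigg\{-\frac{x^2v^2}{2(1+x/3)}\bigg\}.
\]
Freedman \cite{Fr75} carried it over to martingales, with the conditional
variance in the role of $v^2$.

In a self-normalized inequality, this role is played by the quadratic variation
$[S]_n=\sum_{i=1}^n\xi_i^2$. For conditionally symmetric differences,
de la Pe\~{n}a \cite{P99} proved that for all $x,y>0$,
\[
\mathbb{P}\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq y\bigg)
\leq\exp\bigg\{-\frac{x^2y}{2}\bigg\}.
\]
Bercu and Touati \cite{BT08} relaxed symmetry to a one-sided condition, called
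heaviness on the left, under which they also obtained
\[
\mathbb{P}\bigg(\frac{S_n}{[S]_n}\geq x\bigg)\leq\inf_{p>1}
\bigg(\mathbb{E}\bigg[\exp\bigg\{-(p-1)\frac{x^2}{2}[S]_n\bigg\}\bigg]\bigg)^{1/p}.
\]
The main theorem of Fan and Wang \cite[Theorem 2.1]{FW19} gives bounds of both
kinds for martingale differences with $\xi_i\geq-1$. The rate $x^2/2$ is then
replaced by $x-\log(1+x)$, or by the smaller Bernstein rate $x^2/(2(1+x))$.

Their proof has several stages. The monotonicity of $(\log(1+u)-u)/u^2$ on
$(-1,\infty)$ first gives the inequality of Fan, Grama and Liu \cite{FGL15},
\begin{equation}\label{fgl}
\log(1+tu)\geq tu+\big(t+\log(1-t)\big)u^2,\qquad u\geq-1,\quad 0\leq t<1,
\end{equation}
and hence a family of exponential supermartingales. The method of \cite{BT08}
turns this family into a family of tail bounds, which is minimized over $t$.
The event $\{[S]_n\geq y\}$ is treated by running the method again and letting
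$p\to\infty$. One more scalar inequality compares the two rates.

Two other works are close to ours. Howard et al.\ \cite[Theorem 1(d)]{HRMS20}
give a general line-crossing theorem, from which the bound on
$\{[S]_n\geq y\}$ follows once (\ref{fgl}) is supplied and a Legendre transform
is computed. For $|\xi_i|\leq1$, Orabona \cite{O26} works directly with the
product $\prod_i(1+t\xi_i)$, viewed as the wealth of a gambler; see also
Orabona and Jun \cite{OJ24}. A pathwise bound with rate $x-\log(1+x)$ is
implicit in \cite{O26}. It too is reached through (\ref{fgl}) and a Legendre
transform, with a separate comparison of the two rates.

In this note we keep the product and estimate its logarithmic derivative. This
derivative is a rational function of $t$ in which the hypothesis $\xi_i\geq-1$
bounds every denominator at sight. A single integral then does the work of the
monotonicity statement, of (\ref{fgl}), of the minimization and of the
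comparison of rates.

The devices involved have earlier sources. The use of the product comes from
the betting literature just cited, and the final use of H\"{o}lder's inequality
from \cite{P99,BT08}. The algebraic identity in (\ref{der}) below is the one
with which Owen \cite{Ow01} bounds the Lagrange multiplier in empirical
likelihood. Obtaining $x-\log(1+x)$ by integrating a bound on a derivative is
familiar from the theory of self-concordant functions; see Nesterov
\cite[Section 4.1]{N04}. Our contribution is the short proof that results from
combining them.

Section 2 contains the statements, Section 3 two quick consequences, and
Section 4 the proofs. The whole proof of the theorem of Fan and Wang is
Section \ref{secmain}.

\section{Main results}

Throughout, $\mathcal{F}_0\subseteq\cdots\subseteq\mathcal{F}_n$ is a
filtration on a probability space $(\Omega,\mathcal{F},\mathbb{P})$, and each
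$\xi_i$ is integrable and $\mathcal{F}_i$-measurable, with
$\mathbb{E}[\xi_i|\mathcal{F}_{i-1}]=0$. Write
\[
S_k=\sum_{i=1}^k\xi_i\qquad\textrm{and}\qquad[S]_k=\sum_{i=1}^k\xi_i^2 .
\]
For $x>0$, put $A=\{S_n\geq x[S]_n\}$. Since $[S]_n=0$ forces $S_n=0$, the
event $\{S_n/[S]_n\geq x\}$ is contained in $A$, whatever value is given to
$0/0$.

\begin{theorem}[Fan and Wang \cite{FW19}]\label{thmain}
Suppose that $\xi_i\geq-1$ for $1\leq i\leq n$. For every $x>0$,
\begin{align}
\mathbb{P}\bigg(\frac{S_n}{[S]_n}\geq x\bigg)
&\leq\inf_{p>1}\Big(\mathbb{E}\Big[\exp\Big\{-(p-1)\big(x-\log(1+x)\big)[S]_n\Big\}
\mathbf{1}_A\Big]\Big)^{1/p}\label{m1}\\
&\leq\inf_{p>1}\bigg(\mathbb{E}\bigg[\exp\bigg\{-(p-1)\frac{x^2}{2(1+x)}[S]_n\bigg\}
\mathbf{1}_A\bigg]\bigg)^{1/p},\label{m2}
\end{align}
and, for every $y>0$,
\begin{align}
\mathbb{P}\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq y\bigg)
&\leq\exp\Big\{-\big(x-\log(1+x)\big)y\Big\}\label{m3}\\
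&\leq\exp\bigg\{-\frac{x^2y}{2(1+x)}\bigg\}.\label{m4}
\end{align}
\end{theorem}

All four bounds will be read off from the single estimate
\begin{equation}\label{key}
\mathbb{E}\Big[\exp\Big\{\big(x-\log(1+x)\big)[S]_n\Big\}\mathbf{1}_A\Big]\leq1 .
\end{equation}
Square integrability, a standing assumption in \cite{FW19}, is not needed.

The next statement is a complement and plays no part in the proof of
Theorem \ref{thmain}. It says that the rate in (\ref{m3}), and therefore in
(\ref{key}), is optimal even for independent variables.

\begin{theorem}\label{thsharp}
Let $x,K,r>0$. Suppose that
\[
\mathbb{P}\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq y\bigg)\leq Ke^{-ry}
\]
for all $n\geq1$, all $y>0$ and all bounded, centered, i.i.d.\ variables
$\xi_i\geq-1$. Then $r\leq x-\log(1+x)$.
\end{theorem}

\section{Applications}

In this section $\xi_i\geq-1$ for all $i$, $x,y>0$, and $c=x-\log(1+x)$.

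\subsection{Self-normalized sums}
For i.i.d.\ variables, take $p=2$ in (\ref{m1}) and drop the indicator. By
independence,
\[
\mathbb{P}\bigg(\frac{S_n}{[S]_n}\geq x\bigg)
\leq\Big(\mathbb{E}\,e^{-c\,\xi_1^2}\Big)^{n/2}.
\]
Unless $\xi_1=0$ almost surely, the right side decays exponentially in $n$,
even when the variance is infinite.

\subsection{A maximal inequality}
Let $\tau$ be the first $k\leq n$ with $S_k\geq x[S]_k$ and $[S]_k\geq y$, and
let $\tau=n$ if there is none. Since $\{\tau\geq i\}\in\mathcal{F}_{i-1}$, the
variables $\xi_i\mathbf{1}_{\{\tau\geq i\}}$ are again martingale differences
bounded below by $-1$. Applying (\ref{m3}) to them gives
\[
\mathbb{P}\Big(S_k\geq x[S]_k\ \textrm{and}\ [S]_k\geq y\
\textrm{for some}\ k\leq n\Big)\leq e^{-cy}.
\]
This recovers the time-uniform bound that follows from (\ref{fgl}) and
\cite[Theorem 1(d)]{HRMS20}.

\section{Proofs of Theorems}

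\subsection{Proof of Theorem \ref{thmain}}\label{secmain}
For $0\leq t<1$, let
\[
Z(t)=\prod_{i=1}^n(1+t\xi_i).
\]
Each factor is at least $1-t>0$ and has conditional mean $1$, so
$\mathbb{E}Z(t)=1$ by successive conditioning. On the event
$A=\{S_n\geq x[S]_n\}$, the same lower bound on the factors gives
\begin{equation}\label{der}
\frac{d}{dt}\log Z(t)=\sum_{i=1}^n\frac{\xi_i}{1+t\xi_i}
=S_n-\sum_{i=1}^n\frac{t\,\xi_i^2}{1+t\xi_i}
\geq\Big(x-\frac{t}{1-t}\Big)[S]_n .
\end{equation}
The function in parentheses, which equals $1+x-1/(1-t)$, is concave and falls
from $x$ at $t=0$ to $0$ at $t=\lambda:=x/(1+x)$. The area $c$ under its graph
is therefore at least that of the triangle with height $x$ and base $\lambda$:
\begin{equation}\label{area}
c=\int_0^\lambda\Big(1+x-\frac{1}{1-t}\Big)dt=x-\log(1+x)
\ \geq\ \frac{x\lambda}{2}=\frac{x^2}{2(1+x)} .
\end{equation}
Set $W=e^{c[S]_n}$. As $Z(0)=1$, integrating (\ref{der}) over $[0,\lambda]$
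shows that $Z(\lambda)\geq W$ on $A$. Hence
$\mathbb{E}[W\mathbf{1}_A]\leq\mathbb{E}Z(\lambda)=1$, which is (\ref{key}).

Markov's inequality now gives
$\mathbb{P}(A\cap\{[S]_n\geq y\})\leq e^{-cy}$, and H\"{o}lder's inequality
gives, for every $p>1$,
\[
\mathbb{P}(A)\leq\big(\mathbb{E}[W\mathbf{1}_A]\big)^{(p-1)/p}
\big(\mathbb{E}[W^{-(p-1)}\mathbf{1}_A]\big)^{1/p}
\leq\big(\mathbb{E}[W^{-(p-1)}\mathbf{1}_A]\big)^{1/p}.
\]
These two bounds prove (\ref{m3}) and (\ref{m1}), and (\ref{area}) yields
(\ref{m4}) and (\ref{m2}). \qed

\subsection{Proof of Theorem \ref{thsharp}}
We use the usual Poisson approximation for two-point laws. Fix an integer
$m\geq1$ and a number $T>(1+x)m$. For $n\geq m$, take i.i.d.\ variables with
\[
\mathbb{P}(\xi_i=-1)=\frac{T}{n+T}\qquad\textrm{and}\qquad
\mathbb{P}\Big(\xi_i=\frac Tn\Big)=\frac{n}{n+T}.
\]
They are bounded and centered. The number $N_n$ of indices with $\xi_i=-1$ is
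binomial, and its law tends to the Poisson law with mean $T$ as $n\to\infty$.
On $\{N_n=m\}$ we have
\[
S_n=(n-m)\frac Tn-m\qquad\textrm{and}\qquad
[S]_n=m+(n-m)\frac{T^2}{n^2}\geq m .
\]
The ratio of these two numbers tends to $T/m-1>x$. So for large $n$ the
hypothesis, with $y=m$, gives $\mathbb{P}(N_n=m)\leq Ke^{-rm}$. Letting
$n\to\infty$ and then $T\downarrow(1+x)m$, we obtain
\[
e^{-(1+x)m}\,\frac{(1+x)^m m^m}{m!}\leq Ke^{-rm}.
\]
Take $m$th roots and let $m\to\infty$. Since $m/(m!)^{1/m}\to e$, we arrive at
$(1+x)e^{-x}\leq e^{-r}$, that is, $r\leq x-\log(1+x)$. \qed

\end{document}
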